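# CAN DEPENDENT SAMPLES BEAT INDEPENDENT ONES IN SEMI-SUPERVISED LEAST SQUARES REGRESSION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a strongly mixing sequence can be worth more than an independent sample of the same size. For the kernel average that drives regularized semi-supervised least squares, the answer changes at the mixing rate $1/\log n$. If $\alpha(n)=O((\log n)^{-a})$ with $a>1$, no stationary sequence improves on the order $m^{-1/2}$. For $a=1$ we construct a sequence whose averages have variance $o(1/m)$ for every square integrable function. For Sobolev kernels we determine, up to constants, the largest gain compatible with a given mixing time. We then show that this gain is lost in regression: whatever the noise, the semi-supervised algorithm cannot improve on its learning rate for independent samples.

**Keywords.** semi-supervised learning; least squares regression; strong mixing; lower bounds; effective number of observations.

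**AMS subject classifications.** 68T05; 62G08; 60G10; 65C05.

## 1. Introduction

Let $X$ be a compact subset of a Euclidean space, let $Y\subset[-M,M]$, and let $\rho$ be a distribution on $X\times Y$ with marginal $\rho_X$ and regression function $f_\rho(x)=E[y|x]$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$ and integral operator $L_Kg=\int K_xg(x)d\rho_X$. For $\lambda>0$ put
$$f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho,\qquad \mathcal N(\lambda)=Tr((L_K+\lambda I)^{-1}L_K).$$

From a strictly stationary sequence $Z=\{z_i\}=\{(x_i,y_i)\}$ with marginal $\rho$ we observe $m$ labelled points, followed by $l$ unlabelled ones. Multiply the labels by $(m+l)/m$, give the unlabelled points the label zero, and run regularized least squares (see [3,19]). The result is
$$f_{D^*,\lambda}=(\hat L+\lambda I)^{-1}\frac1m\sum_{i=1}^my_iK_{x_i},\qquad \hat Lf=\frac1{m+l}\sum_{i=1}^{m+l}f(x_i)K_{x_i}.\tag{1.1}$$
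For $l=0$ this is the supervised estimator $f_{D,\lambda}$. As $l\to\infty$ along an ergodic sequence, $\hat L$ tends to $L_K$, and we denote the limit of (1.1) by $\bar f_{D,\lambda}$. For fixed $\lambda$, the sample error $\|\bar f_{D,\lambda}-f_\lambda\|_K$ is comparable to
$$\Delta_m:=\Big\|\frac1m\sum_{i=1}^my_iK_{x_i}-L_Kf_\rho\Big\|_K.$$
When $y\equiv1$, this is the worst-case integration error over the unit ball of $\mathcal H_K$.

Tong and Ng [19] assumed $\mathcal N(\lambda)=O(\lambda^{-\beta})$ and
$$f_\rho=L_K^rg_\rho,\quad g_\rho\in L^2_{\rho_X},\quad 0<r<\tfrac12,\qquad \lambda=m^{-\frac1{2r+\beta}},\qquad m+l\ge m^{\frac{1+\beta}{2r+\beta}}.\tag{1.2}$$
They proved that under geometric $\alpha$-mixing, (1.1) attains the rate $m^{-r/(2r+\beta)}$ of independent sampling up to a logarithm. There, as in the notion of an effective number of observations $\hat m<m$ [15], independence is treated as the best case. Dependence can also be useful, however. Antithetic noise cancels, and quasi-Monte Carlo points integrate much better than independent ones [9]. So we ask: *can a strongly mixing sequence have an effective number of observations of larger order than $m$?*

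Our answers are as follows.

1. If $\alpha(Z,n)=O((\log n)^{-a})$ for some $a>1$, then $\Delta_m$ is at least of order $m^{-1/2}$. Without any rate of mixing it is at least $m^{-1/2-o(1)}$. This holds for every kernel with dense $\mathcal H_K$, every nonatomic $\rho_X$ and every $f_\rho\neq0$ (Theorem 3.1).
2. The condition $a>1$ is sharp. For every $\rho$ there is a sequence with $\alpha(Z,n)=O(1/\log n)$ along which the average of every square integrable function has variance $o(1/m)$ (Theorem 4.1).
3. For Sobolev kernels, the smallest asymptotic value of $mE\Delta_m^2$ in the integration problem, among sequences with mixing time $\tau$, is of order $\tau^{1-1/\beta}$ (Theorem 3.2).
4. For these kernels, even this gain disappears in regression once $\mathcal N(\lambda)$ exceeds a multiple of $\tau$. In particular, under (1.2) the error of (1.1) has exact order $m^{-r/(2r+\beta)}$ for *every* geometrically mixing sequence with $f_\rho\ne0$, even without noise (Theorem 3.3 and Corollary 3.1).

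Earlier work on regression with dependent samples gives upper bounds [13,18,19,20], or lower bounds for the worst process in a class [6,18]. Since a mixing class contains the independent sequences, the minimax bound of [7] also applies to its worst member. None of this restricts the best member.

The closest results we know come from probability. Bounded fluctuations of counts force a periodic factor [1,17]. Under geometric mixing, this shows that counts have positive asymptotic variance, but gives no estimate of it. Bradley [4] proved that variances of sums which tend to infinity grow linearly when the maximal correlations at lags $2^j$ are summable. Gaussian sequences show that such a condition is needed [12]. But $\alpha$-mixing does not control maximal correlations, and at logarithmic rates it does not prevent rare events from dominating a variance. We therefore replace the variance by a bounded functional that is almost additive. In the other direction, Owen [16] obtained variance $o(1/m)$ for all square integrable functions with scrambled nets, which are not stationary mixing sequences. We use his Haar expansion argument in Section 4.

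Section 2 proves an anti-concentration inequality for mixing sums. Section 3 derives the lower bounds from it. Section 4 contains the construction at the critical rate, and Section 5 some concluding remarks.

## 2. Preliminaries

For $\sigma$-algebras $\mathcal A$ and $\mathcal B$ let
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|.$$
Let $\alpha(Z,n)$ be the supremum over $i$ of this coefficient for $\sigma(z_j:j\le i)$ and $\sigma(z_j:j\ge i+n)$. The sequence is $\alpha$-mixing if $\alpha(Z,n)\to0$, and geometrically $\alpha$-mixing if $\alpha(Z,n)=O(e^{-bn^t})$ for some $b,t>0$.

We use three standard facts [5].

- If $U$ is $\mathcal A$-measurable and $V$ is $\mathcal B$-measurable, then $|\mathrm{Cov}(U,V)|\le4\alpha(\mathcal A,\mathcal B)\|U\|_\infty\|V\|_\infty$.
- If $\mathcal A_1\vee\mathcal B_1$ is independent of $\mathcal A_2\vee\mathcal B_2$, then $\alpha(\mathcal A_1\vee\mathcal A_2,\mathcal B_1\vee\mathcal B_2)\le\alpha(\mathcal A_1,\mathcal B_1)+\alpha(\mathcal A_2,\mathcal B_2)$.
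- Changing a joint law by $\epsilon$ in total variation changes $\alpha$ by at most $3\epsilon$.

The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** *Fix $a>1$. An integer $\tau\ge1$ is a mixing time of $Z$ if*
$$\alpha(Z,n)\le(\log(n/\tau))^{-a}\quad\text{for all }n>\tau.$$

If $\alpha(Z,n)=O((\log n)^{-a'})$ with $a'>a$, then $Z$ has a mixing time. This includes all geometric and polynomial rates.

For an integer $k\ge2$ define
$$F(x)=\sum_{j=1}^{k-1}\frac{(1-e^{-x^2})^j}{j}=\int_0^{x^2}\big[1-(1-e^{-t})^{k-1}\big]dt,$$
and write $\bar x=\min(|x|,1)$. The function $F$ is even, bounded, Lipschitz and increasing in $|x|$. Since $F(x)=x^2+O(x^{2k})$ is analytic and has bounded second derivative,
$$\bar x^2/2\le F(x)\le x^2,\qquad|F''(x)-2|\le C\bar x^{2k-2}.\tag{2.1}$$

**Lemma 2.1.** *Let $A,B$ be symmetric random variables with the same law, and let $w=EF(A)$. For $\frac12\le\theta\le\frac9{10}$,*
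$$EF(\theta(A+B))\ge2\theta^2w-Cw^k-C\alpha(\sigma(A),\sigma(B)),$$
*where $C$ depends only on $k$.*

*Proof.* The function $F$ is a linear combination of the functions $e^{-jx^2}$, $0\le j<k$, each of which is an average of functions $\cos tx$. By the addition formula and the covariance inequality, making $A$ and $B$ independent changes the left side by at most $C\alpha(\sigma(A),\sigma(B))$. So we assume independence.

The integral formula for $F$ gives
$$F(\theta x)-\theta^2F(x)=\theta^2\int_0^{x^2}\big[(1-e^{-t})^{k-1}-(1-e^{-\theta^2t})^{k-1}\big]dt\ge c\bar x^{2k}.\tag{2.2}$$
For $|y|\le|x|$ we also have
$$\big|\tfrac12F(x+y)+\tfrac12F(x-y)-F(x)-F(y)\big|\le C\bar x^{2k-2}\bar y^2.\tag{2.3}$$
If $|y|>1$, this holds because $F$ is bounded. If $|y|\le1$, Taylor's theorem writes the left side as $\frac12y^2|F''(x')-F''(x'')|$ with $|x'|,|x''|\le2|x|$, and (2.1) applies.

Let $M_j=E\bar A^j$. Symmetry, independence, (2.2) and (2.3) give
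$$EF(\theta(A+B))\ge2\theta^2w+2cM_{2k}-CM_{2k-2}M_2.$$
Since $M_{2k-2}\le M_{2k}^{1-1/k}$, Young's inequality bounds the last two terms together from below by $-CM_2^k$. Finally, $M_2\le2w$. □

Now let $\xi_i=\xi(z_i)$ be real valued with $E|\xi_1|\le p$, where $p>0$. Put $S_n=\xi_1+\dots+\xi_n$ and $\tilde S_n=S_n-S_n'$, where $S'$ is an independent copy of $S$. We work under one of two hypotheses.

**(A)** $\nu=\frac12$, and $\tau$ is a mixing time of $Z$.

**(B)** $\frac14\le\nu<\frac12$, and $\alpha(Z,\tau)\le\alpha_\nu$. Here $\alpha_\nu>0$ depends only on $\nu$ and is fixed in the next proof.

For each $\nu\in[\frac14,\frac12)$, every $\alpha$-mixing sequence satisfies (B) with some $\tau$. In the rest of this section, constants depend only on $a$ under (A) and only on $\nu$ under (B).

**Lemma 2.2.** *Assume (A) or (B). There are $c_1,C_1>0$ with the following property. Let $n_0,\dots,n_L$ be positive integers with $n_{j+1}-2n_j\in\{0,1\}$. If $u\ge C_1p\tau$ and $P(|\tilde S_{n_0}|\ge u)\ge\frac18$, then*
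$$P\big(|\tilde S_{n_L}|\ge c_1u2^{\nu L}\big)\ge c_1.$$

*Proof.* Let $n'\in\{2n,2n+1\}$ and $q\ge1$. The variable $\tilde S_{n'}$ differs from $\tilde S_n+(\tilde S_{2n+q}-\tilde S_{n+q})$ by at most $2q+1$ terms, hence by at most $6qp$ in $L^1$. The two summands are symmetric, have the same law, and have $\alpha$-coefficient at most $2\alpha(Z,q)$. So if $EF(\tilde S_n/U)=w$, Lemma 2.1 gives
$$EF(\theta\tilde S_{n'}/U)\ge2\theta^2w-C_2\big(w^k+\alpha(Z,q)+qp/U\big).\tag{2.4}$$

We will choose levels $w_j\le\frac1{16}$, with $w_L=w_0$ a constant, and find scales $U_j$ such that $EF(\tilde S_{n_j}/U_j)=w_j$. The map $U\mapsto EF(\tilde S_{n_j}/U)$ is continuous and tends to zero. Thus whenever it is at least $w_j$ at some $U$, we can take $U_j\ge U$. In particular we can take $U_0\ge u$.

Assume (A). Let $\gamma=(a-1)/2$ and fix $k\ge2$ with $k\gamma\ge a$. Put $C_3=C_2(2+4^a)$ and
$$i_j=j_0+\min(j,L-j),\qquad w_j=i_j^{-\gamma},\qquad q_j=\lceil\tau e^{i_j/4}\rceil,$$
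$$e_j=\frac{C_3i_j^{-a}}{w_{j+1}},\qquad\theta_j^2=\frac{(1+e_j)w_{j+1}}{2w_j}.$$
Because $a-\gamma>1$, we can choose $j_0$, independently of $L$, so that $w_0\le\frac1{16}$, $\prod_j(1+e_j)\le2$ and all $\theta_j\in[\frac12,\frac9{10}]$. We show by induction that the $U_j$ can be chosen with
$$U_j^2w_j\ge2^ju^2w_0\prod_{i<j}(1+e_i)^{-1}.\tag{2.5}$$

Since $w_j\le w_0$, (2.5) implies $U_j\ge u2^{(j-1)/2}$. As $e^{1/4}<\sqrt2$, it follows that $q_jp/U_j\le i_j^{-a}$ when $C_1$ is large enough. Also $w_j^k\le i_j^{-a}$ and $\alpha(Z,q_j)\le4^ai_j^{-a}$. So (2.4) yields
$$EF(\theta_j\tilde S_{n_{j+1}}/U_j)\ge2\theta_j^2w_j-C_3i_j^{-a}=w_{j+1}.$$
We can therefore take $U_{j+1}\ge U_j/\theta_j$, which gives (2.5) for $j+1$.

Assume (B). Take $k=2$, $\theta=2^{-\nu}$, $q=\tau$ and $w_j=w_0$ for all $j$. Here $2\theta^2>1$. Choose $w_0$ small, then $\alpha_\nu$ small and $C_1$ large, so that the right side of (2.4) is at least $w_0$ whenever $U\ge u$. Then we can take $U_{j+1}\ge2^\nu U_j$.

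In both cases $U_L\ge u2^{\nu L}/\sqrt2$. By (2.1),
$$w_0=EF(\tilde S_{n_L}/U_L)\le w_0/2+\|F\|_\infty P\big(|\tilde S_{n_L}|\ge U_L\sqrt{w_0/2}\big),$$
which proves the lemma. □

The next result says that a sum of mostly negligible terms cannot follow a nonzero drift closely.

**Proposition 2.1.** *Assume (A) or (B). There is $c_0>0$ with the following property. Suppose that $0<\epsilon\le1$ and*
$$E|\xi_1|\le p,\qquad E\min(|\xi_1|,\epsilon)\le2\epsilon p,\qquad p\tau\le c_0\epsilon,\qquad mp\ge1.$$
*Then, for every real $v$ with $|v|\ge500\epsilon mp$,*
$$P\big(|S_m-v|\ge c_0\epsilon(mp)^\nu\big)\ge c_0.$$

*Proof.* Let $c_0=\min(c_1/2,1/C_1,1/32)$. Choose $L$ with $16mp\le2^L<32mp$, and put $n_j=\lfloor m2^{j-L}\rfloor$ and $u_j=\epsilon2^{\nu j}$. Then $n_0\ge1$, $n_0p\le\frac1{16}$ and $u_j\ge C_1p\tau$.

Suppose that the conclusion fails. Then $P(|\tilde S_m|\ge c_1u_L)<c_1$. Lemma 2.2, applied to $n_j,\dots,n_L$, shows that $P(|\tilde S_{n_j}|\ge u_j)<\frac18$ for every $j$. By Fubini's theorem there are numbers $v_j$ with
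$$P(|S_{n_j}-v_j|\ge u_j)<\tfrac18.$$

Since $\min(|S_n|,\epsilon)\le\sum_{i\le n}\min(|\xi_i|,\epsilon)$, we have $P(|S_n|\ge\epsilon)\le2np\le\frac18$ for $n\le n_0$. Hence $|v_0|\le2\epsilon$.

The sum $S_{n_{j+1}}$ consists of two shifted copies of $S_{n_j}$ and at most one further term. Four events of probability at most $\frac18$ cannot cover the space, so
$$|v_{j+1}-2v_j|\le u_{j+1}+2u_j+\epsilon\le5\epsilon2^{j/2}.$$
Dividing by $2^{j+1}$ and summing gives $|v_L|\le11\epsilon2^L$. In the same way, $|v-v_L|\le u_L+c_0\epsilon(mp)^\nu\le2\epsilon2^L$. Thus $|v|<416\epsilon mp$, a contradiction. □

For example, under (A) the number of visits to a set of measure $p\le c/\tau$ deviates from its mean by at least $c\sqrt{mp}$, with probability at least $c$, as soon as $mp\ge1$. Its fluctuations are at least of Poisson order.

## 3. Lower bounds for semi-supervised least squares regression

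### 3.1. Error analysis.

We begin with a general kernel.

**Theorem 3.1.** *Let $\rho_X$ be nonatomic, $\mathcal H_K$ dense in $L^1_{\rho_X}$, and $f_\rho\ne0$. Under (A) or (B),*
$$P(\Delta_m\ge cm^{\nu-1})\ge c\qquad\text{for all }m\ge C.$$
*The constants depend on $K$, $\rho$, $M$, $\tau$ and on $a$ or $\nu$, but not otherwise on $Z$.*

*Proof.* After changing the sign of $y$ if necessary, there is $\gamma\in(0,1]$ such that $\{f_\rho\ge\gamma M\}$ has positive measure. Let $\epsilon=\gamma/2000$. Choose a subset $A$ of this set with measure $p/2>0$, where $p\tau\le c_0\epsilon$. Choose $g\in\mathcal H_K$ with $\|g-1_A\|_{L^1}\le\epsilon p$.

The variable $\xi=yg(x)/M$ satisfies both moment conditions of Proposition 2.1, and $E\xi\ge\gamma p/2-\epsilon p\ge500\epsilon p$. Apply the proposition with $v=mE\xi$, and note that
$$\Delta_m\ge\frac{M|S_m-v|}{m\|g\|_K}.\qquad\Box$$

For the rest of this section, $X$ is the torus $\mathbb T^d$, $\rho_X$ is uniform, and
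$$K(x,x')=\sum_{k\in\mathbb Z^d}\lambda_ke^{2\pi ik\cdot(x-x')},\qquad\lambda_k=\lambda_{-k}\asymp(1+|k|)^{-2s},\quad s>d/2.$$
Then $\mathcal H_K$ is the Sobolev space $H^s$, and $\mathcal N(\lambda)\asymp\lambda^{-\beta}$ for $\lambda\le1$, where $\beta=d/(2s)<1$. We assume $f_\rho\ne0$. The $L^2$ norm and inner product are written $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. Unless stated otherwise, constants depend only on $a,K,M$ and $f_\rho$.

As in the classical lower bounds for integration [2], we test against localized functions. Fix a smooth $\phi\ge0$ supported in $(-1,1)^d$ whose integer translates sum to one. For an integer $N\ge2$, the functions $\phi_j(x)=\phi(Nx-j)$ form a partition of unity on $\mathbb T^d$ with $J=N^d$ members. Each has integral $1/J$ and support of measure at most $2^d/J$. Moreover,
$$\Big\|\sum_jt_j\phi_j\Big\|_{H^\sigma}^2\le C_\sigma\frac{N^{2\sigma}}{J}\sum_jt_j^2,\qquad\sigma\ge0.\tag{3.1}$$
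For integer $\sigma$ this follows from the bounded overlap of the supports, and for other $\sigma$ by interpolation. Let $\mu_j=\langle f_\rho,\phi_j\rangle$.

**Lemma 3.1.** *Let $\tau$ be a mixing time of $Z$. Suppose that $C\tau\le J\le m$ and that the numbers $v_j$ satisfy $J\sum_j(v_j-\mu_j)^2\le c$. Then, with probability at least $c$,*
$$\sum_j\Big(\frac1m\sum_{i=1}^my_i\phi_j(x_i)-v_j\Big)^2\ge\frac cm.$$

*Proof.* For continuous $\psi$ with $|\psi|\le1$, we have $\sum_j|\mu_j|\ge\langle f_\rho,\sum_j\psi(j/N)\phi_j\rangle$, and the right side tends to $\langle f_\rho,\psi\rangle$ as $N\to\infty$. So for large $J$,
$$\sum_j|\mu_j|\ge\tfrac12\|f_\rho\|_{L^1}=:4\gamma M.$$
Since $|\mu_j|\le M/J$, at least $2\gamma J$ indices have $|\mu_j|\ge2\gamma M/J$. If $c\le\gamma^3M^2$, at most $\gamma J$ indices have $|v_j-\mu_j|>\gamma M/J$. Hence at least $\gamma J$ indices have $|v_j|\ge\gamma M/J$.

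For each of these, apply Proposition 2.1 with
$$\xi=y\phi_j(x)/M,\qquad p=2^d/J,\qquad\epsilon=2^{-d}\gamma/500,\qquad v=mv_j/M.$$
It shows that the $j$-th term is at least $c/(Jm)$ with probability at least $c_0$. The fraction of these indices for which this happens lies in $[0,1]$ and has mean at least $c_0$. It is therefore at least $c_0/2$ with probability at least $c_0/2$. □

**Theorem 3.2.** *If $\tau$ is a mixing time of $Z$ and $m\ge C\tau$, then with probability at least $c$,*
$$\Delta_m^2\ge c\,\tau^{1-1/\beta}/m.$$
*Conversely, for $y\equiv1$ and every $\tau$, there is a geometrically $\alpha$-mixing sequence with mixing time $\tau$ such that $\limsup_m mE\Delta_m^2\le C\tau^{1-1/\beta}$.*

*Proof.* Apply Lemma 3.1 with $J\asymp\tau$ and $v_j=\mu_j$. By duality and (3.1) with $\sigma=s$, the sum in that lemma is at most $CJ^{1/\beta-1}\Delta_m^2$. This proves the lower bound.

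For the converse, independent sampling covers bounded $\tau$. For large $\tau$ we concatenate randomly shifted lattice rules [9]. Cut $\mathbb Z$ into blocks by a stationary renewal process whose lengths are uniform on $\{B,\dots,2B\}$. Fill a block of length $n$ with the points
$$U+\frac in\,\mathbf g,\quad1\le i\le n,\qquad\mathbf g=(1,N,\dots,N^{d-1}),\quad N=\lfloor n^{1/d}\rfloor,$$
using a new uniform shift $U$ for each block.

If $0<|k|_\infty<N$, then $0<|k\cdot\mathbf g|<n$. The lattice $\Lambda=\{k:k\cdot\mathbf g\equiv0\bmod n\}$ is thus $N$-separated. So the sum of $K_{x_i}-L_K1$ over the block has squared norm
$$n^2\sum_{k\in\Lambda\setminus\{0\}}\lambda_k\le CB^{2-1/\beta}.$$
Given the lengths, the block sums are independent and centred. The sample contains at most $m/B$ complete blocks and two incomplete ones. Hence $\limsup_mmE\Delta_m^2\le CB^{1-1/\beta}$.

The current block and the position in it form a Markov chain. From any state, the fifth subsequent block starts after any prescribed integer delay in $[6.5B,7.5B]$ with probability at least $c/B$. This is Doeblin's condition at time $8B$, so $\alpha(Z,n)\le(1-c)^{\lfloor n/(8B)\rfloor}$. Thus $\tau$ is a mixing time when $B=\lfloor\tau/C\rfloor$ with $C$ large. □

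### 3.2. Learning rate.

By Theorem 3.2, the effective number of observations for integration can reach the order $m\tau^{1/\beta-1}$. In regression this gain is lost.

**Theorem 3.3.** *Let $\tau$ be a mixing time of $Z$, and let $C\tau\le\lambda^{-\beta}\le m$. Then*
$$P\Big(\|\bar f_{D,\lambda}-f_\rho\|_2^2\ge c\,\frac{\mathcal N(\lambda)}m\Big)\ge c.\tag{3.2}$$
*Moreover, $E\|\bar f_{D,\lambda}-f_\rho\|_2^2$ is at least $c$ times its value for independent samples from $\rho$. The constants do not depend on $\tau$.*

*Proof.* Take $N=\lfloor\lambda^{-1/(2s)}\rfloor$, so that $J\asymp\mathcal N(\lambda)$, and let $\psi_j=\phi_j+\lambda L_K^{-1}\phi_j$. By (3.1) with $\sigma=0$ and $\sigma=2s$, and duality,
$$J\sum_j\langle f,\psi_j\rangle^2\le C\|f\|_2^2,\qquad f\in L^2.\tag{3.3}$$
The reproducing property gives
$$\langle\bar f_{D,\lambda},\psi_j\rangle=\langle(L_K+\lambda I)\bar f_{D,\lambda},\phi_j\rangle_K=\frac1m\sum_{i=1}^my_i\phi_j(x_i).$$
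Similarly, $\langle f_\lambda,\psi_j\rangle=\mu_j$.

Put $v_j=\langle f_\rho,\psi_j\rangle$. By (3.3), $J\sum_j(v_j-\mu_j)^2\le C\|f_\rho-f_\lambda\|_2^2$, which tends to zero with $\lambda$. Lemma 3.1 therefore applies when the constant in the hypothesis is large. Together with (3.3) for $f=\bar f_{D,\lambda}-f_\rho$, it gives (3.2).

Since $E\bar f_{D,\lambda}=f_\lambda$, the mean squared error is also at least $\|f_\lambda-f_\rho\|_2^2$. For independent samples it is at most $\|f_\lambda-f_\rho\|_2^2+M^2\mathcal N(\lambda)/m$. The second claim follows. □

The amount of unlabelled data prescribed in [19] is already enough for this lower bound.

**Corollary 3.1.** *Let $Z$ be geometrically $\alpha$-mixing and assume (1.2). Then $\|f_{D^*,\lambda}-f_\rho\|_2=O_P(m^{-r/(2r+\beta)})$, and*
$$\liminf_{m\to\infty}P\Big(\|f_{D^*,\lambda}-f_\rho\|_2\ge cm^{-\frac r{2r+\beta}}\Big)\ge c.$$

*Proof.* We use [19, Lemma 2.2], a consequence of the covariance inequality of [8]. It gives, for bounded Hilbert space valued $\xi$,
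$$E\Big\|\frac1n\sum_{i=1}^n\xi(z_i)-E\xi\Big\|^2\le\frac{C_Z\|\xi\|_\infty^2}n,$$
where $C_Z$ depends on the mixing rate. Let $A=L_K+\lambda I$ and
$$Q=\|A^{-1/2}(\hat L-L_K)A^{-1/2}\|,\quad R=\|A^{-1/2}(\hat L-L_K)f_\lambda\|_K,\quad I_2=\|A^{1/2}(\bar f_{D,\lambda}-f_\lambda)\|_K.$$
Here $\|A^{-1/2}K_x\|_K^2=\mathcal N(\lambda)$ for all $x$. Bounding $Q$ by the Hilbert–Schmidt norm, we obtain
$$EQ^2=O\Big(\frac{\mathcal N(\lambda)^2}{m+l}\Big),\quad ER^2=O\Big(\frac{\mathcal N(\lambda)\|f_\lambda\|_K^2}{m+l}\Big),\quad EI_2^2=O\Big(\frac{\mathcal N(\lambda)}m\Big).\tag{3.4}$$

By (1.2), $m+l\ge\lambda^{-1-\beta}=m\lambda^{2r-1}$. Hence $EQ^2\to0$, and by dominated convergence
$$\frac{m\|f_\lambda\|_K^2}{m+l}\le\sum_k\frac{\lambda^{1-2r}\lambda_k^{1+2r}}{(\lambda_k+\lambda)^2}|\hat g_\rho(k)|^2\to0.$$
We have $f_{D^*,\lambda}-\bar f_{D,\lambda}=(\hat L+\lambda I)^{-1}(L_K-\hat L)\bar f_{D,\lambda}$ and $\|f\|_2\le\|A^{1/2}f\|_K$. So on the event $Q\le\frac12$,
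$$\|f_{D^*,\lambda}-\bar f_{D,\lambda}\|_2\le2(R+QI_2)=o_P\big(\sqrt{\mathcal N(\lambda)/m}\big).$$
Since $\sqrt{\mathcal N(\lambda)/m}\asymp m^{-r/(2r+\beta)}$, the lower bound follows from (3.2). The upper bound follows from $\|\bar f_{D,\lambda}-f_\rho\|_2\le I_2+\lambda^r\|g_\rho\|_2$. □

**Remark 3.1.** The obstruction comes from the zero labels, because the supervised estimator can gain a power of $m$ from dependence. To see this, let $f_\rho=L_K^rg_\rho$ with $\beta/2<r<1/2$. Let the inputs come in stationary runs of independent random length 2 or 3, each run repeating one new uniform point. Give a run the noise $\pm(1,-1)$ or $\pm(1,0,-1)$, with a random sign. This sequence is geometrically mixing.

With $l=0$ and noise $\varepsilon_i$, the vector $(\hat L+\lambda I)(f_{D,\lambda}-f_\lambda)$ is the sum of $\frac1m\sum_i\varepsilon_iK_{x_i}$ and the centred average of $(f_\rho-f_\lambda)(x_i)K_{x_i}$. After applying $A^{-1/2}$, the first has norm at most $2\sqrt{\mathcal N(\lambda)}/m$, since only two runs are incomplete. The second has mean square at most $3\mathcal N(\lambda)\|f_\rho-f_\lambda\|_2^2/m$.

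Take $\lambda=m^{-\theta}$ with $\frac1{2r+\beta}<\theta<\frac1{2\beta}$. Then $Q\to0$ in probability by (3.4), and
$$\|f_{D,\lambda}-f_\rho\|_2=O_P(m^{-r\theta}+m^{-3/4}).$$
This is polynomially smaller than $m^{-r/(2r+\beta)}$.

## 4. A strongly mixing sequence that beats independent sampling

We construct a Gaussian sequence whose sums have small variance, turn it into a sequence of signs, and use such signs as the digits of the samples. Constants in this section are absolute.

The first step adapts a classical type of example [12], with the method of Helson and Sarason [10].

**Lemma 4.1.** *Let $0<\delta\le1$ and let $N\ge e^8$ be an integer. There is a centred stationary Gaussian sequence $G=\{G_i\}_{i\in\mathbb Z}$ with the following properties, in which $I$ is any interval of $q$ integers.*

*(a) The variance of $\sum_{i\in I}G_i$ is at most $Cq$, and is $o(q)$ as $q\to\infty$.*

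*(b) $\alpha(G,n)\le C\delta/\log(n+N)$ for all $n\ge1$.*

*(c) The conditional variance of $\sum_{i\in I}G_i$ given $\{G_i\}_{i\notin I}$ is at least $c\sqrt q$.*

*(d) Replacing $\{G_i\}_{i\in I}$ by new independent standard normal variables changes the law of $G$ by at most $Cq^{1/2}N^{-1/4}$ in total variation.*

*Proof.* Let $G$ have spectral density $\Phi(\omega)=|h(e^{i\omega})|^2$ with respect to $d\omega/2\pi$, where
$$h(\zeta)=\exp\Big(-\delta\sum_{k\ge N}\frac{\zeta^k}{k\log k}\Big).$$
For $0<|\omega|\le\pi$, sums over any interval of positive integers satisfy
$$\Big|\sum\frac{\sin k\omega}k\Big|\le C,\qquad-C\le\sum\frac{\cos k\omega}k\le C+\log\frac\pi{|\omega|}.$$
By Abel summation, the sums over $k\ge N'$ with weights $1/(k\log k)$ obey the same bounds divided by $\log N'$. Hence $h\in H^\infty$, $\Phi\le C$ and $1/\Phi\le C|\omega|^{-1/4}$. In particular,
$$\|1/\Phi\|_2\le C,\qquad\|\Phi-1\|_2\le C\|\log\Phi\|_2\le CN^{-1/2}.\tag{4.1}$$
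Since $\sum1/(k\log k)=\infty$, we also have $\Phi(\omega)\to0$ as $\omega\to0$. Fejér's theorem gives (a).

For Gaussian sequences, $\alpha(G,n)$ is at most the largest correlation between linear functions of the past and of the future [14]. Let $P_-$ and $P_+$ be trigonometric polynomials with frequencies $\le0$ and $\ge n$ respectively. Then
$$\int P_+\overline{P_-}\,\Phi=\int(P_+h)(\overline{P_-}h)\,\frac{\bar h}h,$$
and $(P_+h)(\overline{P_-}h)$ has only frequenc $\ge n$. So that correlation is at most the uniform distance from
$$\frac{\bar h}h=\exp\Big(2i\delta\sum_{k\ge N}\frac{\sin k\omega}{k\log k}\Big)$$
to the trigonometric polynomials of degree less than $n$. The distance to the constant $1$ is at most $C\delta/\log N$. If $n\ge N^2$, dropping the terms with $k>\sqrt n$ costs $C\delta/\log n$. What remains has Lipschitz constant at most $2\delta\sqrt n$, and Jackson's theorem approximates it within $C\delta/\sqrt n$. This proves (b).

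In $L^2(\Phi)$, the orthogonal complement of $\{e^{ij\omega}\}_{j\notin I}$ is spanned by $\{e^{ij\omega}/\Phi\}_{j\in I}$. Hence the conditional covariance of $\{G_i\}_{i\in I}$ is $\Gamma^{-1}$, where $\Gamma$ is the $q\times q$ Toeplitz matrix with symbol $1/\Phi$. Now
$$\mathbf 1^T\Gamma^{-1}\mathbf 1\ge\frac{q^2}{\mathbf 1^T\Gamma\mathbf 1},\qquad\mathbf 1^T\Gamma\mathbf 1\le\Big\|\sum_{j\in I}e^{ij\omega}\Big\|_4^2\,\|1/\Phi\|_2\le Cq^{3/2},$$
which gives (c). The relative entropy of $G$ with respect to its modification in (d) is
$$\frac12\Big(q\int\Phi-q+\log\det\Gamma\Big)\le\frac q2\int(\Phi-1)(1-1/\Phi)\le CqN^{-1/2}.$$
Here we used $\log\det\Gamma\le Tr\,\Gamma-q$ and (4.1). Pinsker's inequality gives (d). □

Taking signs of the $G_i$ would destroy property (a). We round their partial sums instead.

**Lemma 4.2.** *For $0<\delta\le1$ there is a centred stationary sequence $\sigma_i\in\{\pm1\}$ with*
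$$\alpha(\sigma,n)\le\frac{C\delta}{\log(n+1)},\qquad n\ge1,$$
*for which $E(\sigma_1+\dots+\sigma_n)^2$ is at most $Cn$ and is $o(n)$.*

*Proof. Construction.* Choose $p$ such that $1/p\ge10$ is an integer and $\sqrt p\log(1/p)\le\delta$. Take $G$ from Lemma 4.1 with $N=p^{-8}$. Define $W_0=0$ and $W_i-W_{i-1}=G_i$. By (a),
$$P(|W_i-W_j|>|i-j|)\le2e^{-c|i-j|}.\tag{4.2}$$
Independently of $G$, mark each integer independently with probability $p$, and take independent uniform variables $U$ and $V_i$ in $[0,1)$. For a mark $T$ put
$$\tilde W_T=\min_{T'\text{ marked}}\big(W_{T'}+|T-T'|\big),\qquad H_T=\big\lfloor U+(T+\tilde W_T)/2\big\rfloor.$$
The function $\tilde W$ is 1-Lipschitz. So for consecutive marks $T<T'$ we have $0\le H_{T'}-H_T\le T'-T$. In the block $(T,T']$, put $\sigma_i=1$ at the $H_{T'}-H_T$ sites with the smallest $V_i$, and $\sigma_i=-1$ elsewhere.

Let $\vartheta_i$ be the fractional part of $U+(i+W_i)/2$. For each $i$ it is uniform and independent of $G$, $V$ and the marks. Moving the origin to $i$ just replaces $U$ by $\vartheta_i$. Hence $\sigma$ is stationary.

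*Variance.* Condition on the marks. Gaussian tail bounds give
$$E(W_T-\tilde W_T)^2\le\sum_iE(W_T-W_i-|T-i|)_+^2\le C.$$
So the sum of the signs between any two marks $T<T'$ equals $W_{T'}-W_T$, up to an error of mean square at most $C$. Inside a block of length $\ell$, the signs are sampled without replacement. A sum of $q$ of them therefore has mean square at most $q+(q/\ell)^2C\ell\le Cq$.

The interval $(0,n]$ consists of complete blocks and at most two partial ones, of expected length at most $1/p$. Thus
$$E(\sigma_1+\dots+\sigma_n)^2\le C\min\Big(n,\ \max_{1\le q\le n}EW_q^2+1/p\Big).$$
This proves both variance claims, and forces $E\sigma_i=0$.

*Lags $n\ge p^{-2}$.* Let $q=\lfloor n/5\rfloor$. By (4.2), the following hold outside an event of probability $Ce^{-c\sqrt n}$:

- each of $(0,q]$ and $[4q,5q)$ contains a mark;
- $|W_i-W_j|\le j-i$ whenever $i\le q$ and $j\ge2q$, or $i\le3q$ and $j\ge4q$.

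When they hold, the minimum defining $\tilde W_T$ can be restricted to $T'\le2q$ if $T\le q$, and to $T'>3q$ if $T\ge4q$. Then $\{\sigma_i\}_{i\le0}$ agrees with a function of $\vartheta_{2q}$ and of the marks and variables $G_i,V_i$ at sites $i\le2q$. Likewise, $\{\sigma_i\}_{i\ge n}$ agrees with a function of $\vartheta_{3q}$ and of these data at sites $i>3q$.

Given all the other variables just listed, $\vartheta_{3q}$ is the fractional part of a normal variable with variance at least $c\sqrt q$, by (c). Its law is thus within $Ce^{-c\sqrt q}$ of uniform. The facts recalled in Section 2, together with (b), give
$$\alpha(\sigma,n)\le\alpha(G,q)+Ce^{-c\sqrt n}\le C\delta/\log(n+1).$$

*Lags $n<p^{-2}$.* It suffices to prove $\alpha(\sigma,1)\le\alpha(G,1)+C\sqrt p$. Let $T\le0<T'$ be consecutive marks, and put $\ell=T'-T$. By (4.2), the following hold outside an event of probability $Cp$:

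- $(T,T']\subset I:=(-p^{-2},p^{-2}]$;
- $|W_i-W_j|\le j-i$ for all marks $i<j$ with $i\le T'$ and $j\ge T$.

Indeed, the pairs with $i\le0<j$ contribute at most $Cp^2$, and the remaining pairs, which have $j=T$ or $i=T'$, contribute at most $Cp$.

When these conditions hold, $\tilde W=W$ at $T$ and $T'$, and the minimum defining $\tilde W$ can be taken separately on each side of the middle block $(T,T']$. The signs to the left of this block are then computed from $\vartheta_T$ and the data on the left. Those to the right are computed from $\vartheta_{T'}$ and the data on the right. The number of plus signs in the middle block and the phase $\vartheta_{T'}$ are the integer and fractional parts of
$$\vartheta_T+(\ell+W_{T'}-W_T)/2.\tag{4.3}$$

We make two replacements in this description. First, replace $G$ on $I$ as in (d), at a cost of $Cp$ in total variation. Given the marks, $\vartheta_T$ and the $G_i$ outside the middle block, (4.3) is now normal with mean $\vartheta_T+\ell/2$ and variance $\ell/4$. By the local de Moivre–Laplace theorem, this law is within $C/\sqrt\ell$ of that of a $\mathrm{Binomial}(\ell,\frac12)$ variable plus an independent uniform variable on $[0,1)$. Second, substitute the latter for (4.3), at a cost of $CE\ell^{-1/2}\le C\sqrt p$.

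Now the middle block consists of independent fair signs, and the two phases are independent and uniform, all independently of the remaining data. The past and the future are linked only through the $G_i$ to the left and to the right of $I$. Their $\alpha$-coefficient is therefore at most $\alpha(G,1)$. □

**Theorem 4.1.** *For every $\rho$ and every $\eta>0$ there is a strictly stationary sequence $Z$ with marginal $\rho$ such that*
$$\alpha(Z,n)\le\frac\eta{\log(n+1)},\qquad n\ge1,$$
*and such that, for every $\rho$-square integrable $g$ with values in a separable Hilbert space,*
$$m\,E\Big\|\frac1m\sum_{i=1}^mg(z_i)-\int g\,d\rho\Big\|^2\to0.$$
*In particular, $E\Delta_m^2=o(1/m)$ for every Mercer kernel.*

*Proof.* Every $\rho$ is a measurable image of the fair coin-tossing measure on $\{\pm1\}^{\mathbb N}$, so it suffices to treat that measure.

At each node $w$ of the infinite binary tree, of depth $|w|$, place an independent sequence $\sigma^w$ from Lemma 4.2 with parameter $\delta4^{-|w|}$. Drop particles from the root one after another. The $j$-th particle to reach $w$ moves to the child given by $\sigma_j^w$. This is a stack walk in the sense of [11]. Let $z_i$ be the path of particle $i$, and let $N_w(m)$ count the particles among the first $m$ that visit $w$. Note that $N_w$ depends only on the sequences at strict ancestors of $w$.

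The path $z_1$ has the coin-tossing law. Delete the signs used by the first particle. Given the sequences at depths below $k$, this shifts those at depth $k$ by fixed amounts, which preserves their joint law. By induction on $k$, the remaining sequences have the original joint law. Hence $Z$ is stationary, and $EN_w(m)=m2^{-|w|}$.

Let $e_w$ be the normalized Haar function at $w$. Then
$$\sum_{i=1}^me_w(z_i)=2^{|w|/2}\sum_{j=1}^{N_w(m)}\sigma_j^w.$$
By Lemma 4.2, the variance of this sum is at most $Cm$, and is $o(m)$ for fixed $w$. The sums for $w\ne w'$ are uncorrelated: if $|w|\ge|w'|$, condition on all sequences except $\sigma^w$. Expanding $g$ in the Haar basis gives
$$E\Big\|\sum_{i=1}^m\big(g(z_i)-Eg\big)\Big\|^2\le Cm\,E\|g-Eg\|^2,\tag{4.4}$$
and dominated convergence shows that the left side is $o(m)$.

It remains to bound the mixing coefficients. Let $A\in\sigma(z_1,\dots,z_i)$ and $B\in\sigma(z_{i+n},\dots)$. By approximation, we may assume that they involve only finitely many levels of the tree. The event $B$ is a function of the tails $\{\sigma_j^w:j>N_w(i+n-1)\}$, each reindexed from one. In that function, replace the tails by new independent copies, one at a time and in order of decreasing depth.

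When treating $w$, condition on all the other sequences and on the copies already inserted. Then $N_w$ is fixed, and $A$ depends on $\sigma^w$ only through its first $N_w(i)$ terms. The modified event $B$ depends on $\sigma^w$ only through its tail, because the tails at descendants of $w$ have already been replaced. So this step changes $P(A\cap B)$ by at most
$$E\,\alpha\big(\sigma^w,1+N_w(i+n-1)-N_w(i)\big).$$
At the end, the modified event is independent of $A$ and has probability $P(B)$. By stationarity,
$$\alpha(Z,n)\le C\delta\sum_w4^{-|w|}\,E\frac1{\log(2+N_w(n-1))}.$$

For $n=1$ this is at most $C\delta$. Let $n\ge2$. If $2^{|w|}\le\sqrt n$, then (4.4) and Chebyshev's inequality give $N_w(n-1)\ge\sqrt n/4$ outside an event of probability $C/\sqrt n$. These nodes contribute at most $C\delta/\log(n+1)$. The deeper nodes contribute at most $C\delta/\sqrt n$. Choosing $\delta$ small completes the proof. □

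## 5. Concluding remarks

Under the assumptions of Theorem 3.1, a stationary sequence with $\alpha(Z,n)=O((\log n)^{-a})$ can make $\Delta_m$ of smaller order than $m^{-1/2}$ if and only if $a\le1$. For faster mixing, dependence gains at most a bounded factor. For Sobolev kernels on the torus we have determined the order of this factor in terms of the mixing time. For the same kernels, independent sampling is, up to constants, the best case for the algorithm (1.1) with abundant unlabelled data, although it is not the best case for the supervised algorithm.

Two questions are not settled here. We have located the threshold on the scale $(\log n)^{-a}$, and the finer criterion may be the convergence of $\sum_n\alpha(Z,n)/n$. Also, Theorem 4.1 improves the sample error for fixed $\lambda$. We have not determined the critical mixing rate when $\lambda$ decays like a power of $m$.
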